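\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\ex}{\mathrm{e}}

\begin{document}

\title{Practical coordination of linear agents in nearly minimum time with self-triggered ternary controllers and a common clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much time a network must lose, compared with centralized time-optimal control, when its actuators are driven by self-triggered ternary controllers that only poll relative states. For identical controllable linear agents on an undirected graph, actuated at the nodes or along the edges, we prove that practical coordination can be reached with an arbitrarily small loss. The controllers exchange no messages. They need a common clock, an upper bound on the minimum time, exact measurements during a short initial rehearsal, and a sensitivity that is small enough for the given network and initial state. For gossip among integrators, the time approached is the max-flow min-cut bound.
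We then replace the rehearsal by one stored sample, which makes the scheme tolerant to noise. Integrators still meet every assigned deadline larger than the minimum time. Agents without exponentially unstable modes, given only a range for the minimum time, finish within a factor that depends on their order alone, also on rooted directed graphs.
In contrast, on $n$ nodes the gossip protocol of De~Persis and Frasca can lose a factor of order $n^{0.31}$, and every gossip law that only transfers from larger to smaller states can lose a factor of order $\log n/\log\log n$.
\end{abstract}

\section{Introduction}

In a self-triggered network each controller decides, whenever it takes a measurement, how long it can act before taking the next one. De~Persis and Frasca~\cite{DF} combined this idea with controls in $\{-1,0,+1\}$. Since all speeds are then bounded, a measured disagreement keeps its sign for a predictable time, and single integrators reach practical consensus from relative measurements alone. They estimated the time and communication costs, introduced an edge-based (gossip) version, and asked how the approach performs for higher-dimensional systems and harder tasks.

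Bounded actuators give this question a benchmark. For each network and initial state there is a minimum time $T^*$ in which a centralized controller, fully informed and acting continuously, can coordinate the agents. Estimates based on spectral gaps or on the initial energy do not say how far a protocol is from $T^*$. In this paper we compare with $T^*$ instance by instance.

\subsection*{Statement and summary of contributions}

Our positive results concern identical controllable linear agents on a fixed network, with relative state measurements and a common clock. They give practical coordination: the final error is proportional to the sensitivity $\eps$ of the quantizer. The constant of proportionality and the admissible values of $\eps$ depend on the network, but the ratio of the completion time to $T^*$ does not. The size of the network is thus paid for in polls rather than in time.

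The main result, in Section~\ref{sec:main}, is that on undirected graphs the time $T^*$ can be approached arbitrarily closely, given any upper bound on it. The agents may have any order and may be unstable, so every initial state that a centralized controller can coordinate is covered. The controllers learn a reference during a rehearsal of vanishing duration, which uses exact measurements, and then track it by ternary feedback. Here the admissible $\eps$ also depends on the initial state.

Section~\ref{sec:sample} shows how much can be done with one stored sample in place of the rehearsal. Integrators on undirected graphs meet any assigned deadline $T>T^*$. If only a range for $T^*$ is known, they lose a factor of at most $9$. Given such a range, agents without exponentially unstable modes lose a factor that depends only on their order, even on rooted directed graphs. Section~\ref{sec:robust} shows that these schemes tolerate measurement errors and, in two cases, input disturbances.

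All our controllers may temporarily act against the measured disagreement, which those of~\cite{DF} never do. Section~\ref{sec:slow} proves that for gossip this departure is necessary. Without it, no controller, even a centralized one, stays within a constant factor of $T^*$, and the gossip protocol of~\cite{DF} can be polynomially slower.

\subsection*{Literature review}

The framework of~\cite{DF} has been developed for second-order dynamics~\cite{DP}, noisy channels~\cite{STD} and misbehaving agents~\cite{MWI}. For scalar integrators actuated at the nodes, the continuous sign flow of Cort\'es~\cite{Cortes} is time-optimal. Edge actuation has been studied as load balancing. There the greedy local rule is worst-case optimal in terms of expansion~\cite{Ghosh}, and on rings a local rule is within a constant factor of the optimum, up to an additive term, for every initial load~\cite{GPR}.

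For higher-order agents, optimal meeting states have been computed from the agents' initial states~\cite{MPC} or negotiated by messages~\cite{JSJJ}. Low-gain designs~\cite{SCLL} give convergence under saturation, with no comparison to $T^*$. Standard linear protocols with fixed gains can lose stability as the network grows~\cite{TBS}, which additional signaling can remedy~\cite{HT}. We know of no earlier guarantee relative to $T^*$ for general linear agents that use relative measurements only.

Several of our ingredients are borrowed. Injecting a demand gradually while balancing locally is the idea of Awerbuch and Leighton~\cite{AL}; see~\cite{AKK} for stability under the cut condition. The quadratic Lyapunov argument for relay systems is classical~\cite{Utkin}, and references that shrink the initial error are used in predefined-time consensus~\cite{CVBG}. The rehearsal passes information through the plant, as in decentralized control with a known model~\cite{KHY,MD}, and its update is in the spirit of iterative learning control~\cite{AKM}. Lemma~\ref{lem:steer} uses Auerbach's maximal determinant argument and an elementary form of Tur\'an's method~\cite{Turan}.

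\paragraph*{Notation}
The symbols $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ denote the Euclidean (or induced), sum and maximum norms, and $a_+=\max\{a,0\}$. We let $\sign_\eps(a)=\sign(a)$ if $|a|\ge\eps$, and $\sign_\eps(a)=0$ otherwise. For a stacked vector $z=(z_1,\dots,z_m)$, the coupling matrix $M$ acts by $(Mz)_e=\sum_gM_{eg}z_g$, and so does its pseudoinverse $M^\dagger$. Matrices that describe one agent act on each block $z_e$, and hence commute with $M$.

\section{System definition and main result}\label{sec:main}

There are $m$ controllers. Controller $e$ sets an input $u_e\in\{-1,0,+1\}^p$ and can poll a vector $y_e\in\R^\nu$, where
\begin{equation}\label{eq:plant}
\dot y_e=Ay_e-B(Mu)_e,\qquad y(0)=\bar y .
\end{equation}
The pair $(A,B)$ is controllable and $B$ has rank $p$. By \emph{integrators} we mean $A=0$, $B=1$. The goal is $y=0$. The nonzero matrix $M\in\R^{m\times m}$ satisfies one of two conditions:
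\begin{itemize}
\item[(S)] $M$ is symmetric and positive semidefinite;
\item[(R)] $M$ is the Laplacian of a directed graph with a root, that is, a node reachable from every node along polling links.
\end{itemize}
Controller $e$ knows $A$, $B$, the design parameters, the time $t$, and the local quantity $\delta_e=\sum_g|M_{eg}|$. If $\delta_e=0$, it keeps $u_e=0$. Under (S) such controllers are isolated, and we discard them. The model includes the following cases.

\emph{Node actuation.} Let $\dot x_i=Ax_i+Bu_i$ and $y_i=\sum_{j\in\mathcal N_i}(x_j-x_i)$. Then $M$ is the Laplacian and $\delta_i$ is twice the degree $d_i$. For integrators on an undirected graph, this is the setting of Protocol~A in~\cite{DF}.

\emph{Gossip.} Orient the edges of a connected undirected graph. For $e=(i,j)$, the incidence matrix $D$ has $D_{ie}=1$ and $D_{je}=-1$. Let $\dot x_i=Ax_i+B\sum_eD_{ie}u_e$ and $y_e=x_j-x_i$. Then $M=D^TD$ and $\delta_e=d_i+d_j$. For integrators, this is the setting of Protocol~C in~\cite{DF}.

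\emph{Quadratic tasks.} Let $\dot x=u$ and $y=-\nabla U(x)$, where $U$ is a convex quadratic function that is bounded below. Then $M$ is the Hessian of $U$. Displacement-based formations are an example.

Let $T^*$ be the least time in which measurable inputs with $\|u\|_\infty\le1$ can steer~\eqref{eq:plant} to zero. The sets
\[
\C(T)=\Big\{\int_0^T\ex^{-As}Bv(s)\,ds\;:\;\|v(s)\|_\infty\le1\Big\}
\]
are compact, convex and symmetric, and they grow continuously with $T$. Hence
\begin{equation}\label{eq:Tstar}
T^*\le T\iff \bar y=M\chi\ \text{ for some }\chi\in\C(T)^m .
\end{equation}
The support function of $\C(T)$ in the direction $\xi$ is
\begin{equation}\label{eq:support}
\int_0^T\|g_\xi(s)\|_1\,ds,\qquad g_\xi(s)=B^T\ex^{-A^Ts}\xi .
\end{equation}
For gossip among integrators with initial state $\bar x$ and average $a$, the max-flow min-cut theorem~\cite{Gale} gives
\begin{equation}\label{eq:cut}
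T^*=\max_{S}\frac{|\sum_{i\in S}(\bar x_i-a)|}{|\partial S|},
\end{equation}
where $S$ ranges over the nonempty proper sets of nodes and $\partial S$ is the set of edges with exactly one end in $S$.

All our protocols use the same feedback loop. Let $P$ be the positive definite solution of $A^TP+PA-PBB^TP=-I$, and let $K=(B^TPB)^{-1}B^TP$, so that $KB=I$. Controller $e$ holds a reference $r_e(t)$. Each of its $p$ channels has a timer $\theta$ with $\dot\theta=-1$, which is zero when the loop starts. When $\theta=0$, the channel polls its entry $\hat s$ of $K(y_e-r_e)$ and sets
\begin{equation}\label{eq:loop}
u^+=\sign_\eps(\hat s),\qquad \theta^+=\frac{\max\{|\hat s|,\eps\}}{4\delta_e}.
\end{equation}
The input is constant between polls. Polls of one channel are at least $\eps/(4\delta_e)$ apart, so solutions are well defined. For integrators and $r=0$, this is the rule of~\cite{DF} with halved waiting times.

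The reference is obtained as follows. Given $\eta,\eps\in(0,1)$, let
\[
J=\lceil\eta^{-2}\rceil,\qquad N=\lceil\ln^2\eps\rceil,\qquad h=\eps^2 .
\]
A \emph{plan} is a vector $v_e=(v_e^1,\dots,v_e^J)\in\R^{pJ}$. We identify it with the function that equals $v_e^j$ on $[(j-1)\eta,j\eta)$ and vanishes after $J\eta$. Define the matrix $Z$ by
\[
Zv_e=\int_0^\infty\ex^{-As}Bv_e(s)\,ds .
\]
Let $\mathcal B_\ell$ be the box of plans that have entries in $[\eta-1,1-\eta]$ and vanish after $\ell\eta$, and let $\Pi_\ell$ be the projection onto it.

A \emph{rehearsal} plays the plans at high speed, in $J$ rounds of length $h$. In round $j$, say $[t,t+h]$, a channel whose entry of $v_e^j$ is $b$ applies $\sign(b)$ for $h|b|$ units of time and zero afterwards. The controller records
\[
\omega_e^j=\frac1hK\big(\ex^{Ah}y_e(t)-y_e(t+h)\big),
\]
and regards $\omega_e=(\omega_e^1,\dots,\omega_e^J)$ as a plan.

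\medskip\hrule\smallskip
\centerline{\textbf{Protocol D} (controller $e$)}
\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\STATE store $\bar y_e$ and set $v_e=0$;
\FOR{$\ell=1,\dots,J$}
\FOR{$N$ repetitions}
\STATE rehearse, obtaining $\omega_e$;
\STATE $v_e\leftarrow\Pi_\ell\big(v_e+Z^T(\bar y_e-Z\omega_e)/(\delta_e\|Z\|^2)\big)$;
\ENDFOR
\ENDFOR
\STATE rehearse once more, and call $t_0$ the ending time;
\STATE set $r_e(t_0+t)=\int_t^\infty\ex^{A(t-s)}B\omega_e(s)\,ds$ for $t\ge0$;
\STATE run the loop~\eqref{eq:loop} from $t_0$ on.
\end{algorithmic}
\smallskip\hrule\medskip

\begin{theorem}[Nearly minimum time]\label{thm:main}
Let $\gamma,\Lambda>0$, and let $\eta$ be small enough, depending only on $A,B,\gamma,\Lambda$. For every $M$ satisfying (S) and every $\bar y$ with $T^*\le\Lambda$, there are $\eps_0,\kappa>0$ such that, for all $\eps\le\eps_0$, Protocol~D gives
\[
\|y(t)\|\le\kappa\eps\qquad\text{for all }t\ge T^*+\gamma .
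\]
\end{theorem}

There is no assumption on the spectrum of $A$. For gossip among integrators, the theorem says that the cut bound~\eqref{eq:cut} can be approached on every connected graph and from every initial state. The time cannot be improved, and the number of polls is of order $1/\eps$, as the next result shows.

\begin{proposition}[Time and communication costs]\label{prop:costs}
For each $T<T^*$ there is $c>0$ such that every input with $\|u\|_\infty\le1$ gives $\|y(t)\|\ge c$ on $[0,T]$. Under Protocol~D, controller $e$ polls at most
\[
J(JN+1)+1+p\big(1+4\delta_e(T^*+\gamma)/\eps\big)
\]
times up to $T^*+\gamma$.
\end{proposition}

\subsection{Convergence analysis}

We first show that the loop~\eqref{eq:loop} follows any reference that a centralized controller could follow with some margin. Call $\rho\ge0$ \emph{admissible} if $\rho<1$ and (S) holds, or if $\rho<1/2$ and (R) holds. Under (S), let $\mu_-$ and $\mu_+$ be the smallest and largest positive eigenvalues of $M$.

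\begin{lemma}[Scalar loop]\label{lem:scalar}
Let $\dot w=v-u$ in $\R^m$, with $\|v(t)\|_\infty\le\rho$ and $\rho$ admissible. Let $u$ be generated by~\eqref{eq:loop}, from time $0$, using polls of $s=Mw$ with errors of at most $\eps/4$. Then $\|s(t)\|\le\kappa_1(\eps+\|s(0)\|)$ for $t\ge0$, where $\kappa_1$ depends only on $M$ and $\rho$. Under (S),
\begin{equation}\label{eq:explicit}
\|s(t)\|\le\sqrt{\frac{\mu_+}{\mu_-}}\,\max\Big\{\|s(0)\|,\frac{2m\eps}{1-\rho}\Big\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $|\dot s_e|\le2\delta_e$, between two polls $s_e$ changes by at most $\frac12\max\{|\hat s|,\eps\}$. Taking the polling error into account, at all times
\begin{equation}\label{eq:sign}
u_e\ne0\Rightarrow u_es_e>0,\qquad u_e=0\Rightarrow|s_e|<2\eps .
\end{equation}

Assume (S) and let $V=\frac12w^TMw$. By~\eqref{eq:sign},
\[
\dot V=s^T(v-u)\le-(1-\rho)\|s\|_1+2m\eps .
\]
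Moreover $2\mu_-V\le\|s\|^2\le2\mu_+V$. Thus $V$ decreases whenever $\sqrt{2\mu_-V}>2m\eps/(1-\rho)$, which gives~\eqref{eq:explicit}.

Assume (R), with root $o$, and let $S=\max_iw_i-\min_iw_i$. At a node where $w$ is maximal we have $s_i\ge0$, so $u_i\ge0$ by~\eqref{eq:sign}. Hence $\max_iw_i$ rises at rate at most $\rho$. Likewise $\min_iw_i$ falls at rate at most $\rho$, and $\dot S\le1$.

The Laplacian grounded at $o$ has a nonnegative inverse. So there is $\varphi\ge0$ with $\varphi_o=0$ and $(M\varphi)_i=2\eps$ for $i\ne o$, and $H=\max_i\varphi_i$ is proportional to $\eps$. If $w-\varphi$ is maximal at $i\ne o$, then $s_i\ge2\eps$, so $u_i=1$ and $\dot w_i\le-(1-\rho)$.

Put $b=H/(1-2\rho)$ and $S_0=8b+4H$, and suppose $S(t)\ge S_0$. After changing all signs if necessary, $\max_iw_i(t)-w_o(t)\ge4b+2H$. All speeds are at most $2$, so $w-\varphi$ is not maximal at $o$ during $[t,t+b]$. Therefore
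\[
S(t+b)\le S(t)-(1-\rho)b+H+\rho b=S(t).
\]
Together with $\dot S\le1$, this yields $S(t)\le\max\{S(0),S_0+b\}+b$ for all $t$. The claim follows because $S$ and $\|Mw\|$ are seminorms with the same kernel, and are thus equivalent.
\end{IEEEproof}

\begin{lemma}[Tracking]\label{lem:track}
Let $\dot z=Az+BM(v-u)$ with $z(0)\in\range M$, $\|v(t)\|_\infty\le\rho$ and $\rho$ admissible. Let $u$ be generated by~\eqref{eq:loop} using polls of $Kz$ with errors of at most $\eps/4$. There are $\eps_2,\kappa_2>0$, depending only on $A,B,M,\rho$, such that $\eps+\|z(0)\|\le\eps_2$ implies
\[
\|z(t)\|\le\kappa_2(\eps+\|z(0)\|)\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{IEEEproof}
The solution stays in $\range M$, so $z=MM^\dagger z$. Since $KB=I$, we have $s:=Kz=Mw$, where
\[
\dot w=\tilde v-u,\quad \tilde v=v+KAM^\dagger z,\quad w(0)=KM^\dagger z(0).
\]
Fix an admissible $\rho'>\rho$ and $\beta>0$ such that $\|z\|\le\beta$ implies $\|\tilde v\|_\infty\le\rho'$. As long as $\|z\|\le\beta$, Lemma~\ref{lem:scalar} applies to each of the $p$ channels and bounds $\|s\|$ by a constant times $\eps+\|z(0)\|$.

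Write $z_e=\zeta_e+Bs_e$ with $\zeta_e=(I-BK)z_e$. Then $B^TP\zeta_e=0$ and $\dot\zeta_e=(I-BK)Az_e$. By the equation defining $P$,
\[
\frac{d}{dt}\zeta_e^TP\zeta_e=-\|\zeta_e\|^2+2\zeta_e^TPABs_e .
\]
So $\|\zeta_e\|$ is at most a constant times $\|\zeta_e(0)\|+\sup\|s_e\|$. Thus the asserted bound holds, with some $\kappa_2\ge1$, as long as $\|z\|\le\beta$. With $\eps_2=\beta/(2\kappa_2)$, the value $\beta$ is never reached.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{A feasible plan.} Let $\ell_0=\lceil(T^*+\gamma/2)/\eta\rceil$. For small $\eta$ we have $\ell_0\le J$ and $\ell_0\eta\le T^*+3\gamma/4$. By controllability and compactness there is $c>0$ with
\[
\int_T^{T+\gamma/2}\|g_\xi\|_1\,ds\ge c\qquad\text{for }T\in[0,\Lambda],\ \|\xi\|=1 .
\]
The support function of $Z\mathcal B_{\ell_0}$ at a unit vector $\xi$ is
\[
(1-\eta)\sum_{j\le\ell_0}\Big\|\int_{(j-1)\eta}^{j\eta}g_\xi\,ds\Big\|_1\ge\int_0^{\ell_0\eta}\|g_\xi\|_1\,ds-c'\eta,
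\]
where $c,c'$ depend only on $A,B,\gamma,\Lambda$. If $c'\eta\le c$, then $\C(T^*)\subseteq Z\mathcal B_{\ell_0}$ by~\eqref{eq:support}. By~\eqref{eq:Tstar}, the polyhedron
\[
\mathcal S=\{v\in\mathcal B_{\ell_0}^m\;:\;MZv=\bar y\}
\]
is nonempty. From now on $\eta$, $M$ and $\bar y$ are fixed, and asymptotic notation refers to $\eps\to0$.

\emph{The ideal iteration.} Consider first line~5 of the protocol with $\omega$ replaced by $Mv$. Let $Q=M\otimes Z^TZ$, let $W=\|Z\|^2\operatorname{diag}(\delta_e)\otimes I$, and write $\|d\|_W^2=d^TWd$. Diagonal dominance gives $M\preceq\operatorname{diag}(\delta_e)$. Hence $0\preceq Q\preceq W$ and $QW^{-1}Q\preceq Q$, so that
\begin{equation}\label{eq:descent}
\|(I-W^{-1}Q)d\|_W^2\le\|d\|_W^2-d^TQd .
\end{equation}
The update is an affine map with linear part $I-W^{-1}Q$, followed by clipping. It is therefore nonexpansive in $\|\cdot\|_W$, and for $\ell\ge\ell_0$ it fixes every point of $\mathcal S$.

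For $v^*\in\mathcal S$ and $d=v-v^*$ we have $d^TQd\ge\|MZv-\bar y\|^2/\mu_+$. By Hoffman's theorem~\cite{Hoffman}, the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the norm of the violations. Thus $\operatorname{dist}_W(v,\mathcal S)\le c''\|MZv-\bar y\|$ for $v\in\mathcal B_{\ell_0}^m$. By~\eqref{eq:descent}, each update at level $\ell_0$ reduces this distance by a fixed factor smaller than one. After $N\ge\ln^2\eps$ updates, $v$ is within $o(\eps)$ of some $v^*\in\mathcal S$. Later updates do not increase $\|v-v^*\|_W$.

\emph{The actual iteration.} In round $j$ of a rehearsal,
\[
\ex^{Ah}y(t)-y(t+h)=\int_0^h\ex^{A(h-s)}BMu(t+s)\,ds,
\]
which equals $hBMv^j+O(h^2)$. Hence $\omega=Mv+O(h)$. By nonexpansiveness, the errors of the $JN$ updates add up to $O(Nh)=o(\eps)$. The last rehearsal therefore gives $\omega=Mv^*+o(\eps)$, and it ends at $t_0=J(JN+1)h=o(\eps)$.

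\emph{Feedback.} Define
\[
r^*(t_0+t)=\int_t^\infty\ex^{A(t-s)}BMv^*(s)\,ds .
\]
Then $r^*(t_0)=\bar y$, $\dot r^*=Ar^*-BMv^*(\cdot-t_0)$, and $r^*$ vanishes after $t_0+\ell_0\eta$. Also $r-r^*=o(\eps)$ uniformly in time, since both vanish after $t_0+J\eta$. For small $\eps$, the loop therefore polls $Kz$, where $z=y-r^*$, with errors below $\eps/4$. The vector $z(t_0)=y(t_0)-\bar y$ lies in $\range M$ and is $o(\eps)$. Lemma~\ref{lem:track} with $\rho=1-\eta$ gives $\|z(t)\|\le2\kappa_2\eps$ for $t\ge t_0$. Finally, $t_0+\ell_0\eta\le T^*+\gamma$ for small $\eps$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:costs}]
For $t\le T$, the vector $\ex^{-At}y(t)$ lies in the compact set $\bar y-M\C(T)^m$. By~\eqref{eq:Tstar} this set does not contain zero, which gives the first claim. The rehearsals consist of $J(JN+1)$ consecutive rounds, with polls at their endpoints. Afterwards, the polls of each channel are at least $\eps/(4\delta_e)$ apart.
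\end{IEEEproof}

\section{Coordination with one stored sample}\label{sec:sample}

The rehearsal relies on short pulses and exact measurements. In this section the reference is instead a linear function of a single stored poll. For integrators with an assigned deadline, nothing is lost.

\begin{theorem}[Every deadline above $T^*$]\label{thm:deadline}
Consider integrators under (S), and let $T>T^*$ and $\eps>0$. Run the loop~\eqref{eq:loop} from time $0$ with $r_e(t)=(1-t/T)_+\,\bar y_e$. Then
\[
\|y(t)\|\le\sqrt{\frac{\mu_+}{\mu_-}}\;\frac{2m\eps}{1-T^*/T}\qquad\text{for all }t\ge T .
\]
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:Tstar}, $\bar y=M\chi$ with $\|\chi\|_\infty\le T^*$. Let $v=\chi/T$ on $[0,T]$ and $v=0$ afterwards. Then $y-r=Mw$, with $\dot w=v-u$ and $w(0)=0$. Apply~\eqref{eq:explicit} with $\rho=T^*/T$.
\end{IEEEproof}

For gossip, $\chi$ is an optimal flow. It appears only in the proof, and no edge computes it.

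To treat general agents and an unknown $T^*$, we try a sequence of growing deadlines. This requires a linear way of steering, and a bound on the harm done by the deadlines that were too short.

\begin{lemma}[Steering]\label{lem:steer}
Let $\lambda>0$.
\begin{itemize}
\item[(a)] There is a bounded measurable $F_\lambda:[0,\lambda]\to\R^{p\times\nu}$ such that $\int_0^\lambda\ex^{-As}BF_\lambda(s)\,ds=I$ and $\|F_\lambda(s)\chi\|_\infty\le\nu$ for all $s$ and all $\chi\in\C(\lambda)$.
\item[(b)] If no eigenvalue of $A$ has positive real part and $0<t\le\lambda/(2\nu)$, then $\ex^{At}\C(t)\subseteq(\nu2^{\nu+1}t/\lambda)\,\C(\lambda)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Among the $\nu\times\nu$ matrices with columns in $\C(\lambda)$, let $X$ maximize $|\det X|$. It is invertible by controllability. Cramer's rule gives $\|X^{-1}\chi\|_\infty\le1$ for $\chi\in\C(\lambda)$. Let $v_1,\dots,v_\nu$ be inputs, bounded by $1$, that generate the columns of $X$, and take $F_\lambda=[v_1\cdots v_\nu]X^{-1}$.

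(b) For $a>0$, the eigenvalues of $\ex^{A^Ta}$ lie in the closed unit disk. The coefficients of its characteristic polynomial thus satisfy $|c_j|\le\binom\nu j$, and the Cayley--Hamilton theorem gives $I=-\sum_{j=1}^\nu c_j\ex^{-A^Tja}$. Therefore
\[
\|g_\xi(s)\|_1\le\sum_{j=1}^\nu\binom\nu j\|g_\xi(s+ja)\|_1 .
\]
For $s\in[-t,0]$ and $a\in[\lambda/(2\nu),\lambda/\nu]$, all points $s+ja$ lie in $[0,\lambda]$. Averaging over $a$ and integrating over $s$ gives
\[
\int_{-t}^0\|g_\xi\|_1\,ds\le\frac{\nu2^{\nu+1}t}{\lambda}\int_0^\lambda\|g_\xi\|_1\,ds .
\]
The two sides are the support functions of the two sets.
\end{IEEEproof}

For $t\in[0,\lambda]$ define
\[
\Phi_\lambda(t)=\ex^{At}\Big(I-\int_0^t\ex^{-As}BF_\lambda(s)\,ds\Big),
\]
so that $\Phi_\lambda(0)=I$ and $\Phi_\lambda(\lambda)=0$. For integrators, $F_\lambda=1/\lambda$ and $\Phi_\lambda(t)=1-t/\lambda$. Fix $\tau,\Gamma>0$ and an integer $\bar k\ge0$. Let $t_k=(1+\Gamma)^k\tau$ for $0\le k\le\bar k+1$, and let all later phases $[t_k,t_{k+1})$ have length $\Gamma t_{\bar k}$.

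\medskip\hrule\smallskip
\centerline{\textbf{Protocol E} (controller $e$)}
\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\STATE apply $u_e=0$ until time $\tau$;
\FOR{$k=0,1,2,\dots$}
\STATE at time $t_k$, store $y_e(t_k)$ and set the timers to zero;
\STATE set $r_e(t)=\Phi_{t_{k+1}-t_k}(t-t_k)\,y_e(t_k)$;
\STATE run the loop~\eqref{eq:loop} on $[t_k,t_{k+1})$;
\ENDFOR
\end{algorithmic}
\smallskip\hrule\medskip

\begin{theorem}[A factor depending only on the order]\label{thm:order}
Assume (S) or (R), and assume that no eigenvalue of $A$ has positive real part. Let $\Gamma=\nu^22^{\nu+4}$. There are $\eps_0,\kappa>0$, depending on $A,B,M,\tau,\bar k$, such that for all $\eps\le\eps_0$ and all $\bar y$ with $T^*\le t_{\bar k}$, Protocol~E gives
\[
\|y(t)\|\le\kappa\eps\quad\text{for all }t\ge(1+\Gamma)^2\max\{T^*,\tau\}.
\]
For integrators under (S), the same holds with $\Gamma=3$ and with $9$ in place of $(1+\Gamma)^2$.
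\end{theorem}

\begin{IEEEproof}
Consider a phase of length $\lambda$ with $y(t_k)=M\chi$. The error $z=y-r$ starts from zero and satisfies the equation of Lemma~\ref{lem:track} with $v=F_\lambda(\cdot-t_k)\chi$. If $\|v\|_\infty\le\rho$ for an admissible $\rho$ and $\eps\le\eps_2$, then $\|z\|\le\kappa_2\eps$ during the phase. In particular $\|y(t_{k+1})\|\le\kappa_2\eps$.

Let $k\le\bar k$ be the first index with $t_k\ge T^*$, so that $\lambda=\Gamma t_k$. Whatever inputs were applied before $t_k$,
\[
y(t_k)=\ex^{At_k}\Big(\bar y-M\int_0^{t_k}\ex^{-As}Bu\,ds\Big).
\]
By~\eqref{eq:Tstar} and Lemma~\ref{lem:steer}(b), $y(t_k)=M\chi$ with
\[
\chi_e\in2\,\ex^{At_k}\C(t_k)\subseteq\frac1{4\nu}\,\C(\lambda).
\]
Lemma~\ref{lem:steer}(a) gives $\|v\|_\infty\le1/4$. Hence $\|y(t_{k+1})\|\le\kappa_2\eps$, and $t_{k+1}\le(1+\Gamma)^2\max\{T^*,\tau\}$.

Suppose a later phase starts with $\|y(t_j)\|\le\kappa_2\eps$, and take $\chi=M^\dagger y(t_j)$. Only finitely many phase lengths occur, so $v$ and $r$ are $O(\eps)$ uniformly in $j$. For small $\eps$ we again have $\|v\|_\infty\le1/4$. Thus $y=O(\eps)$ during the phase and $\|y(t_{j+1})\|\le\kappa_2\eps$. Induction proves the first claim.

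For integrators and $\Gamma=3$, let $k$ be the first index with $t_k\ge9T^*/16$. We can take $\|\chi\|_\infty\le T^*+t_k$, so
\[
\|v\|_\infty\le\frac{T^*+t_k}{3t_k}\le\frac{25}{27},
\]
which is admissible under (S). Moreover $t_{k+1}\le9\max\{T^*,\tau\}$. The later phases are treated as before.
\end{IEEEproof}

The factor $(1+\Gamma)^2$ is large, and we have not tried to optimize it. What matters here is that it is independent of the network, of the initial state, and of the entries of $A$ and $B$.

\section{Robustness}\label{sec:robust}

We now let every measurement of $y_e$, including the stored ones, have an error of norm at most $\Delta$. This covers quantization. We also replace $u$ by $u+d$ in~\eqref{eq:plant}, where $d$ is an unknown measurable disturbance with $\|d(t)\|_\infty\le\bar d$. The benchmark $T^*$ remains that of the undisturbed system. Let $\bar\Phi$ be the largest value of $\|\Phi_\lambda(t)\|$ over the phases in use. For integrators, $\bar\Phi=\|K\|=1$.

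\begin{proposition}[Measurement errors and disturbances]\label{prop:robust}
Let $\|K\|(1+\bar\Phi)\Delta\le\eps/4$.
\begin{itemize}
\item[(a)] If $\bar d=0$, Theorems~\ref{thm:deadline} and~\ref{thm:order} hold unchanged.
\item[(b)] If $\bar d<1-T^*/T$, Theorem~\ref{thm:deadline} holds with the denominator $1-T^*/T-\bar d$.
\item[(c)] If $\bar d\le1/8$, the first claim of Theorem~\ref{thm:order} holds.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Define $r$ from the exact samples. The polled values then differ from $K(y_e-r_e)$ by at most $\eps/4$, as Lemmas~\ref{lem:scalar} and~\ref{lem:track} allow. This proves (a). A disturbance replaces $v$ by $v-d$ in the error equation, which proves (b). For (c), in the first phase with $t_k\ge T^*$ we now have $\chi_e\in\frac{17}{8}\ex^{At_k}\C(t_k)$. Hence $\|v-d\|_\infty\le\frac{17}{64}+\frac18<\frac12$. The same bound holds in the later phases for small $\eps$.
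\end{IEEEproof}

For a given $\eps$, the bound on $\Delta$ does not involve the network. An error $\sigma$ in reading the common time changes the reference of Theorem~\ref{thm:deadline} by at most $\delta_e\sigma$, since $|\bar y_e|\le\delta_eT^*$. It thus acts as one more polling error. Unlike Protocol~A of~\cite{DF}, our protocols are not shown to tolerate persistent clock skews.

\section{Sign-consistent gossip}\label{sec:slow}

We return to gossip among integrators, where $\dot x=Du$, $y=-D^Tx$ and $m$ is the number of edges. Consider any measurable control with $\|u\|_\infty\le1$. Call it \emph{sign-consistent} if $u_ey_e\ge0$, and \emph{$\eps$-greedy} if $u_ey_e\ge|y_e|-2\eps$, for every edge and almost every time.

Protocol~C of~\cite{DF} has both properties. Indeed, it applies $\sign_\eps$ of the last poll $\hat y_e$, and it polls again before $y_e$ can change by more than $\frac12\max\{|\hat y_e|,\eps\}$. Diffusion with saturated edge flows is also sign-consistent. Each of the two properties rules out a constant factor.

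\begin{theorem}[Slow instances]\label{thm:slow}
Each of the following holds, for infinitely many $n$, on some connected graph with $n$ nodes and for some initial state.
\begin{itemize}
\item[(a)] $T^*=1$, and every $\eps$-greedy control with $\eps\le1/(8m)$ keeps one agent at distance at least $1$ from the average for all $t\in[\frac12,\frac15n^{0.31}]$.
\item[(b)] $T^*\le2$, and every sign-consistent control keeps one agent at distance at least $1$ from the average for all $t\le\ln n/(16\ln\ln n)$.
\end{itemize}
\end{theorem}

In (a), greedy edges push mass behind a sequence of narrowing cuts, and the mass must then come back. In (b), cuts that could be used simultaneously have to be used one after another.

\begin{IEEEproof}
Both graphs have layers $0,\dots,q$. Layer $k$ has $\sigma^k$ nodes, and consecutive layers are joined by all possible edges.

(a) Let $\sigma=3$ and $q\ge3$. The initial state is $3^q$ on layer $q-1$, $-3^{q-1}$ on layer $q$, and $0$ elsewhere. Its average is zero. Saturating the edges between the last two layers balances it in one unit of time, and~\eqref{eq:cut} with $S$ equal to layer $q$ shows that $T^*=1$.

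Put $t_{q-1}=0$ and $t_k=\frac12(27/19)^{q-1-k}$ for $0\le k\le q-2$. On $[0,t_1]$ define a continuous $\hat x$ with $\hat x(0)=x(0)$, taking a common value $\hat x_k$ on layer $k$, as follows. The slope of $\hat x_0$ is $3$, and the slope of $\hat x_q$ is $-10\cdot3^{q-2}$. For $1\le k\le q-1$,
\[
\dot{\hat x}_k=\begin{cases}
8\cdot3^{k-1}&t<t_k,\\
-10\cdot3^{k-1}&t_k<t<t_{k-1},\\
-8\cdot3^{k-1}&t>t_{k-1}.
\end{cases}
\]
Let $1\le k\le q-2$. Then $\hat x_{k+1}(t_k)=\hat x_k(t_k)$: for $k=q-2$ this reduces to $38t_{q-2}=27$, and otherwise to $38t_k=54t_{k+1}$. The difference $\hat x_{k+1}-\hat x_k$ is concave on $[0,t_k]$ and nonnegative at both ends, hence nonnegative on this interval. After $t_k$ its slope is at most $(10-24)3^{k-1}$, so it is negative. Also $\hat x_0\le\hat x_1$ and $\hat x_q\le\hat x_{q-1}$ on $[0,t_1]$.

Let $\hat u$ send unit flow from layer $k+1$ to layer $k$ before $t_k$, and in the opposite direction afterwards. With $\hat y=-D^T\hat x$, the inequalities above say that $\hat u_e\hat y_e=|\hat y_e|$. Counting neighbors shows that $\dot{\hat x}=D\hat u$ on layers $0,\dots,q-1$, and that $\dot{\hat x}\le D\hat u$ on layer $q$.

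Let $u$ be $\eps$-greedy, so that $(\hat y_e-y_e)(\hat u_e-u_e)\ge-2\eps$. Let $\zeta=(\hat x-x)_+$, taken entrywise. The positive part is nondecreasing and $1$-Lipschitz, so $(D^T\zeta)_e=-\alpha_e(\hat y_e-y_e)$ for some $\alpha_e\in[0,1]$. Hence
\[
\frac{d}{dt}\frac{\|\zeta\|^2}2\le\zeta^TD(\hat u-u)\le2m\eps\le\frac14 .
\]
For $t\in[\frac12,t_1]$, the state of the node in layer $0$ is therefore at least $3t-\sqrt{t/2}\ge1$. Finally, $27/19>3^{0.31}$ and $3^{q-2}\ge2n/27$, so
\[
t_1\ge\tfrac12(2n/27)^{0.31}\ge\tfrac15n^{0.31}.
\]

(b) Let $\sigma=q+2$. The initial state is $\sigma^{k+1}$ on each layer $k<q$, and on layer $q$ it is the constant that makes the average zero. To balance it, send the amount $\sum_{j\le k}\sigma^{2j+1}\le2\sigma^{2k+1}$ from layer $k$ to layer $k+1$, spread evenly over the $\sigma^{2k+1}$ edges between them. Thus $T^*\le2$.

We claim that, under sign-consistent control, every state in layer $k<q$ is at least $\sigma^{k+1}/2$ on $[0,(q-k)/8]$. A node in layer $k$ has speed at most $2\sigma^{k+1}$, which proves the claim for $k=q-1$. Assume it for $k+1$. On $[0,(q-k-1)/8]$, the states in layer $k$ are at most
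\[
(1+q/4)\,\sigma^{k+1}<\sigma^{k+2}/2,
\]
so nothing flows from layer $k$ to layer $k+1$. During this interval a node in layer $k$ therefore loses at most $\sigma^{k-1}q/8\le\sigma^{k+1}/4$. During the next $1/8$ units of time it loses at most another $\sigma^{k+1}/4$. This proves the claim.

In particular, the node in layer $0$ has state at least $1$ until time $q/8$. Since $\sigma^q\le n\le2\sigma^q$, we have $q\ge\ln n/(2\ln\ln n)$ for large $q$.
\end{IEEEproof}

\section{Conclusions}

For identical controllable linear agents on an undirected graph with a common clock, self-triggered ternary control reaches practical coordination arbitrarily close to the centralized minimum time, provided the sensitivity is small enough. The ternary loop can follow every reference that is centrally feasible with a margin, so the design problem is to produce such a reference locally. A short rehearsal with exact measurements does so almost optimally. For agents without exponentially unstable modes, one stored sample does so up to a factor that depends only on their order. For gossip, a constant factor is impossible unless some edges temporarily act against the measured difference.

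Three questions remain open. The first is whether the common clock can be removed. The second is whether heterogeneous agents, or relative outputs in place of relative states, admit the same guarantees. The third is to find the smallest polling rate, as a function of the graph, at which the minimum time can still be approached.

\begin{thebibliography}{99}

\bibitem{DF}
C.~De~Persis and P.~Frasca, ``Robust self-triggered coordination with ternary controllers,'' arXiv:1205.6917, 2012.

\bibitem{DP}
C.~De~Persis and R.~Postoyan, ``A Lyapunov redesign of coordination algorithms for cyberphysical systems,'' arXiv:1404.0576, 2014.

\bibitem{STD}
M.~Shi, P.~Tesi, and C.~De~Persis, ``Self-triggered network coordination over noisy communication channels,'' arXiv:1808.03943, 2018.

\bibitem{MWI}
H.~Matsume, Y.~Wang, and H.~Ishii, ``Resilient self/event-triggered consensus based on ternary control,'' arXiv:2012.13158, 2020.

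\bibitem{Cortes}
J.~Cort\'es, ``Finite-time convergent gradient flows with applications to network consensus,'' \emph{Automatica}, vol.~42, 2006.

\bibitem{Ghosh}
B.~Ghosh \emph{et al.}, ``Tight analyses of two local load balancing algorithms,'' \emph{SIAM Journal on Computing}, vol.~29, 1999.

\bibitem{GPR}
J.~E. Gehrke, C.~G. Plaxton, and R.~Rajaraman, ``Rapid convergence of a local load balancing algorithm for asynchronous rings,'' \emph{Theoretical Computer Science}, vol.~220, 1999.

\bibitem{MPC}
A.~K. Mulla, D.~U. Patil, and D.~Chakraborty, ``Computation of the target state and feedback controls for time optimal consensus in multi-agent systems,'' \emph{International Journal of Control}, vol.~91, 2018.

\bibitem{JSJJ}
B.~Johansson, A.~Speranzon, M.~Johansson, and K.~H. Johansson, ``On decentralized negotiation of optimal consensus,'' \emph{Automatica}, vol.~44, 2008.

\bibitem{SCLL}
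H.~Su, M.~Z.~Q. Chen, J.~Lam, and Z.~Lin, ``Semi-global leader-following consensus of linear multi-agent systems with input saturation via low gain feedback,'' \emph{IEEE Transactions on Circuits and Systems I}, vol.~60, 2013.

\bibitem{TBS}
E.~Tegling, B.~Bamieh, and H.~Sandberg, ``Scale fragilities in localized consensus dynamics,'' arXiv:2203.11708, 2022.

\bibitem{HT}
J.~Hansson and E.~Tegling, ``Compositional design for time-varying and nonlinear coordination,'' arXiv:2504.07226, 2025.

\bibitem{AL}
B.~Awerbuch and T.~Leighton, ``A simple local-control approximation algorithm for multicommodity flow,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 1993.

\bibitem{AKK}
E.~Anshelevich, D.~Kempe, and J.~Kleinberg, ``Stability of load balancing algorithms in dynamic adversarial systems,'' \emph{SIAM Journal on Computing}, vol.~37, 2008.

\bibitem{Utkin}
V.~I. Utkin, \emph{Sliding Modes in Control and Optimization}. Springer, 1992.

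\bibitem{CVBG}
J.~A. Colunga, C.~R. V\'azquez, H.~M. Becerra, and D.~G\'omez-Guti\'errez, ``Predefined-time consensus of nonlinear first-order systems using a time base generator,'' \emph{Mathematical Problems in Engineering}, 2018.

\bibitem{KHY}
H.~Kobayashi, H.~Hanafusa, and T.~Yoshikawa, ``Controllability under decentralized information structure,'' \emph{IEEE Transactions on Automatic Control}, vol.~23, 1978.

\bibitem{MD}
D.~E. Miller and E.~J. Davison, ``Near optimal LQR performance in the decentralized setting,'' \emph{IEEE Transactions on Automatic Control}, vol.~59, 2014.

\bibitem{AKM}
S.~Arimoto, S.~Kawamura, and F.~Miyazaki, ``Bettering operation of robots by learning,'' \emph{Journal of Robotic Systems}, vol.~1, 1984.

\bibitem{Turan}
P.~Tur\'an, \emph{On a New Method of Analysis and Its Applications}. Wiley, 1984.

\bibitem{Gale}
D.~Gale, ``A theorem on flows in networks,'' \emph{Pacific Journal of Mathematics}, vol.~7, 1957.

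\bibitem{Hoffman}
A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{Journal of Research of the National Bureau of Standards}, vol.~49, 1952.

\end{thebibliography}

\end{document}
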